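# Transformer Gibbs Measures Are Bounded Mixtures of Lipschitz Generators: A Measure-Preserving Yomdin–Gromov Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Functional inequalities for the Gibbs measure of a neural loss are usually derived from curvature or growth conditions, and their constants explode as the temperature drops. This paper proves a transport theorem that uses no such condition and is uniform in the temperature. Consider any family of probability densities on $[-1,1]^n$ defined by a fixed formula in algebraic operations, exponentials, logarithms and restricted analytic functions. We show that every member splits into at most $N$ pieces, each of which is *exactly* the image of the product logistic law on $\mathbb R^{3n+1}$ under a 1-Lipschitz map. The integer $N$ depends on the formula but not on its coefficients. This is a measure-preserving form of the Yomdin–Gromov lemma and a nonconvex counterpart of Caffarelli's contraction theorem. For a Transformer, $N$ depends only on the architecture, and weight decay sets the length scale of the maps. The pieces inherit the functional inequalities of the source, and Langevin dynamics equilibrates within them in polynomial time. Neither a single map nor a Gaussian source can give such a uniform statement.

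**Index Terms**—Transformers, Weight Decay, Lipschitz Transport, O-Minimal Structures, Yomdin–Gromov Parametrization, Langevin Dynamics.

## I. Introduction

Noisy gradient training is commonly modelled by Langevin dynamics, whose convergence is governed by functional inequalities for a Gibbs measure [2]. Das and Dutta [1] ask whether weight decay gives Transformers such inequalities, with constants that do not depend on the data. They approach the question through Villani's growth condition.

For strongly convex potentials, these inequalities have a common cause. By Caffarelli's theorem [3], the Gibbs measure is a Lipschitz image of a Gaussian, and it inherits the Gaussian's inequalities. We ask how much of this mechanism survives for a deep network.

*Problem Statement:* For a data distribution $\mathcal D$, a weight-decay factor $\lambda>0$ and an inverse temperature $\beta>0$, put

$$
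\mathcal L(\theta)=\mathbb E_{(x,y)\sim\mathcal D}[-\log p_\theta(y\mid x)],\qquad \mathcal F=\mathcal L+\tfrac\lambda2\|\theta\|^2,\qquad \mu\propto e^{-\beta\mathcal F}d\theta, \tag{1}
$$

where $\theta\in\mathbb R^d$. Separated wells force any single transport map onto $\mu$ to be steep [10]. The question is whether anything else does.

> *Can $\mu$ be cut into boundedly many pieces that are Lipschitz images of one fixed log-concave law, with bounds independent of the data and the temperature?*

*Prior Work and Challenges:* Villani's condition has been verified for shallow networks and for single attention layers [4], [5]. Log-Sobolev inequalities are also available for wide deep networks after conditioning on a spectral domain [6]. The argument of [1] for full Transformers needs global bounds on $\nabla\mathcal L$ and $\Delta\mathcal L$, but the constants in its appendix depend on the largest weight norm reached in training. We do not use that argument.

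Caffarelli's theorem has been extended by heat-flow and stochastic methods [7]–[9]. These results assume curvature bounds or control of a perturbation. For potentials with several wells, their constants necessarily grow exponentially in $\beta$.

Tame geometry offers a different kind of uniformity. The Yomdin–Gromov lemma [11], [12] and its o-minimal extension [13] cover a bounded tame *set* by boundedly many charts with bounded derivatives. They give no control of how mass is distributed. Gromov [14] bounded the number of small Laplace eigenvalues of a semialgebraic set by its degree. Le Peutrec, Nier and Viterbo [15] counted the exponentially small eigenvalues for a fixed subanalytic potential. Spectral information does not yield transport maps (Sec. IV-B). We know of no earlier uniform transport theorem of the kind sought here, even for Lebesgue measure on semialgebraic sets.

The paper makes three contributions:

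1. We prove that every tame measure with bounded support is a bounded mixture of 1-Lipschitz images of a product logistic law, uniformly in families (Theorem 1).
2. We apply this to Transformers of any depth (Theorem 2) and deduce that Langevin training reaches local equilibrium in polynomial time (Theorem 3).
3. We show that a uniform statement with a Gaussian source, or with log-Sobolev constants, fails already for a two-layer linear network (Proposition 1).

Sec. II fixes the setting, and Sec. III proves the transport theorem. Sec. IV interprets the construction, and Sec. V derives its consequences. Secs. VI and VII discuss what remains open. One auxiliary proof is deferred to the Appendix.

## II. Theoretical Preliminaries

### A. Notation

Let $Q=(0,1)$ and $\bar Q=[0,1]$. For a Borel map $f$ on a unit cube, $[f]$ denotes the image of Lebesgue measure under $f$.

The *logistic law* $\nu$ has distribution function $F_\nu(t)=(1+e^{-t})^{-1}$ and log-concave density $F_\nu(1-F_\nu)$, which is comparable to $e^{-|t|}$. Its $D$-fold product is $\nu^D$.

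### B. Tame Families

Fix a polynomially bounded o-minimal expansion $\mathcal R$ of the real field in which $\exp|_{[0,1]}$ is definable. Examples are the field $\mathbb R_{\rm an}$ with restricted analytic functions and the larger field $\mathbb R_{\mathcal G}$ with multisummable series [17]. A set or map is *tame* if it is definable in $(\mathcal R,\exp)$. We use two published facts.

- **(T1)** The structure $(\mathcal R,\exp)$ is o-minimal. Every tame function is given piecewise by finitely many *terms*, meaning compositions of $\mathcal R$-definable functions, $\exp$ and $\log$, with $\log t=0$ for $t\le0$. See [17, Theorem B and its proof], and [18] for $\mathbb R_{\rm an}$.
- **(T2)** O-minimal expansions of the real field have $C^1$ cell decomposition, dimension theory, uniform finiteness and definable choice [19]. In particular, the members of a tame family of one-variable functions become $C^1$ and monotone after cutting at boundedly many points, which depend tamely on the parameter.

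Statements about tame objects concern tame families, with the parameter suppressed. An output is called tame if it forms a tame family in the same parameter. The word *bounded*, the letter $C$ and the symbols $\lesssim,\asymp$ refer to constants independent of the parameter. Inequalities between measures hold on all Borel sets.

An *observable* on $\mathbb R^n$ is a tame family of maps
$$\psi:\mathbb R^n\times Q^r\to[-1,1]^k,\qquad (x,u)\mapsto\psi(x;u),$$
that are $C$-Lipschitz in $u$. No regularity in $x$ is required, and $r=0$ is allowed.

### C. The Transformer Loss as a Tame Family

Fix an architecture, including its finite vocabulary and maximal context length. Affine layers, softmax attention, normalization, top-$k$ routing and the usual activations are tame; see [20] for a survey.

Exact GELU is tame for $\mathcal R=\mathbb R_{\mathcal G}$. Indeed, for $x>0$ we have $\int_x^\infty e^{-t^2}dt=e^{-x^2}g(x^{-2})/(2x)$, where $g(z)=\int_0^\infty e^{-s}(1+sz)^{-1/2}ds$ is a Borel sum in the positive direction.

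The distribution $\mathcal D$ is a point of a finite-dimensional simplex. Hence $e^{-\beta\mathcal F}$ is a single tame family with parameter $(\mathcal D,\lambda,\beta)$, and this family contains every dataset of every size.

## III. Methodology

Lemmas 1–4 use tameness to describe a measure, up to a constant factor, by countably many Lipschitz charts joined to boundedly many cores. Lemmas 5 and 6 do not use tameness. They merge the charts attached to one core into a single map and remove the constant factor.

**Lemma 1 (Approximate Primitives).** *Let $w\ge0$ be a tame family of functions on $\mathbb R$. Up to finitely many points, $\{w>0\}$ splits tamely into boundedly many open intervals, on each of which there is a tame $C^1$ function $\phi$ with $\phi'\asymp w$.*

The proof is in the Appendix. The next lemma uses a nearly maximizing section, a device from the proofs of the Yomdin–Gromov lemma [12], [13].

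**Lemma 2 (One Variable).** *Let $w\ge0$ be a tame family of integrable functions on $\mathbb R$, and let $\psi$ be an observable. Up to finitely many points, $\{w>0\}$ splits tamely into boundedly many open intervals $J$. Each carries a tame number $W>0$, a tame diffeomorphism $\sigma:Q\to J$, and a tame increasing concave diffeomorphism $\ell:Q\to Q$ such that*

$$
w\mathbf 1_J\,dt\asymp W[\sigma],\qquad \|\psi(\sigma(v);u)-\psi(\sigma(v');u)\|\le C|\ell(v)-\ell(v')| \tag{2}
$$

*for all $v,v',u$. In particular, $\ell'(v)\le1/v$.*

*Proof.* First let $\psi$ be scalar. Take a cell decomposition of $\mathbb R\times Q^r$ on whose cells $\psi$ is $C^1$, and let $I$ be an open interval of its base. Every point of $I\times Q^r$ lies on a continuous section of its cell. Since $\psi$ is continuous along that section and Lipschitz in $u$, it is continuous on $I\times Q^r$.

Let $S(t)$ be the supremum of $|\partial_t\psi(t;u)|$ over those $u$ for which $(t,u)$ lies in an open cell. For a tame section $u(t)$ with values in open cells, the chain rule gives, off a finite set,

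$$
|\partial_t\psi(t;u(t))|\le\Big|\frac d{dt}\psi(t;u(t))\Big|+C\sum_i|u_i'(t)|. \tag{3}
$$

The functions differentiated on the right are bounded and have boundedly many monotone pieces. So the right side has bounded integral in any tame family of sections.

If $S=\infty$ on an interval, definable choice gives a family of sections, indexed by $M>0$, along which the left side of (3) exceeds $M$ there. This is impossible. Thus $S$ is finite off a finite set, and we can choose a section along which the left side is at least $S/2$.

Cut $I$ so that $\psi(t;u(t))$ and the $u_i(t)$ are $C^1$ and monotone. A signed sum $\Lambda$ of these functions is bounded and nondecreasing, and $S\lesssim\Lambda'$. For almost every $u$, the line $I\times\{u\}$ meets the non-open cells only finitely often. Integration along it gives
$$|\psi(t;u)-\psi(t';u)|\le C|\Lambda(t)-\Lambda(t')|$$
on each piece. Continuity extends this to all $u$. For vector-valued $\psi$, add the functions $\Lambda$ of the coordinates.

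Now cut as in Lemma 1, and cut again so that $\Lambda'/\phi'$ is monotone. On a resulting interval $J$, the image $\phi(J)$ has finite length $W$, because $w$ is integrable. Let $\sigma$ be the inverse of an affine normalization of $\phi$, oriented so that $|(\Lambda\circ\sigma)'|$ is nonincreasing. Let $\ell(v)$ be the multiple of $v+|\Lambda(\sigma(v))-\Lambda(\sigma(0+))|$ that maps $Q$ onto $Q$. Then (2) holds, and concavity gives $\ell'(v)\le\ell(v)/v\le1/v$. ∎

The next two lemmas are proved by induction on $n$, and they share the following reduction. Let $w\ge0$ be a tame family of integrable functions on $\mathbb R^n$, let $\psi$ be an observable, and write $x=(x',t)$.

The set of $x'$ with $\int w(x',t)\,dt=\infty$ is null. It is also tame, since it is the set where some $\phi$ from Lemma 1 is unbounded. Put $w=0$ over it.

Apply Lemma 2 with $x'$ among the parameters, and number the intervals from left to right. This splits $w$ into boundedly many tame parts on disjoint sets, which can be treated separately. We may therefore assume that each fibre has at most one interval, with data $W(x'),\sigma_{x'},\ell_{x'}$. Put $W=0$ on the other fibres.

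Use $(x',v)$ as coordinates for the point $(x',\sigma_{x'}(v))$. Then

$$
w\,dx\asymp W(x')\,dx'\,dv. \tag{4}
$$

For $0<s\le\frac12$ and $z_n\in Q$, define in these coordinates

$$
\psi_s(x';z_n,u)=\psi\big(x',s(1+z_n);u\big), \tag{5}
$$

with value $0$ where $W=0$. Since $\ell'\le1/s$ on $(s,2s)$, this is an observable on $\mathbb R^{n-1}$, with $s$ as one more parameter.

**Lemma 3 (Few Heavy Charts).** *For such $w$ and $\psi$, there are Borel maps $\Phi_i:Q^n\to\{w>0\}$ and weights $m_i>0$ with the following properties.*

1. *The maps $(z,u)\mapsto\psi(\Phi_i(z);u)$ are $C$-Lipschitz.*
2. *$\sum_im_i[\Phi_i]\asymp w\,dx$.*
3. *The indices $i=(l,j)$ lie in $\{1,\dots,C\}\times\mathbb N^n$, and $m_{(l,j)}\lesssim2^{-\|j\|_1}\int w$.*

*Proof.* For $n=0$, take one chart of weight $w$, or none if $w=0$.

For $n\ge1$, let $j_n\in\mathbb N=\{0,1,\dots\}$ and $s=2^{-j_n-1}$. Apply the induction hypothesis to $(W,\psi_s)$. These pairs belong to one tame family, so the constants do not depend on $j_n$. Lift each resulting chart $\Phi'$, of weight $m'$, to
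$$\Phi(z',z_n)=\big(\Phi'(z'),\,s(1+z_n)\big),\qquad m=sm'.$$
Property 1 follows from (5). Property 2 follows from (4), because the intervals $(s,2s)$ partition $Q$ up to a null set. Property 3 follows from $\int W\asymp\int w$. ∎

The next lemma constructs canonical paths in the sense of Jerrum and Sinclair [22].

**Lemma 4 (Paths of Bounded Congestion).** *For such $w$ and $\psi$, the set $\{w>0\}$ splits, up to a null set, into boundedly many tame sets $B$ of positive mass. Let $\mu_B$ be the normalization of $w\mathbf 1_B\,dx$. Each $B$ carries tame maps $\Phi_*:Q^n\to B$ and $\Gamma:B\times Q^n\times[0,n]\to B$ with the following properties.*

1. *$\Gamma(x,z,0)=x$ and $\Gamma(x,z,n)=\Phi_*(z)$.*
2. *For every $x\in B$, the map $(z,\tau,u)\mapsto\psi(\Gamma(x,z,\tau);u)$ is $C$-Lipschitz.*
3. *$[\Phi_*]\lesssim\mu_B$ and $\Gamma_\#(\mu_B\otimes dz\otimes d\tau)\lesssim\mu_B$.*

*Proof.* The case $n=0$ is trivial. For $n\ge1$, apply the induction hypothesis to $(W,\psi_{1/2})$, obtaining $B',\Phi_*',\Gamma'$. In the coordinates $(x',v)$, put
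$$B=B'\times Q,\qquad v_*=\tfrac12(1+z_n),\qquad\Phi_*(z)=(\Phi_*'(z'),v_*).$$
By (4), $\mu_B\asymp\mu_{B'}\otimes dv$. Hence $[\Phi_*]\lesssim\mu_B$.

The path from $(x',v)$ has two stages. For $\tau\le1$, keep $x'$ fixed, move $\ell(v)$ to $\ell(v_*)$ at unit speed, and then wait. Explicitly,
$$\ell(v_\tau)=\operatorname{median}\{\ell(v)-\tau,\ \ell(v_*),\ \ell(v)+\tau\}.$$
For $\tau\ge1$, follow $(\Gamma'(x',z',\tau-1),v_*)$. This gives Property 1.

The median is Lipschitz in $(z_n,\tau)$, because $\ell'\le2$ on $(\frac12,1)$. So Property 2 follows from (2) in the first stage, and from the induction hypothesis in the second.

For Property 3, fix $x'$ and take $v,z_n$ uniform. During the first stage, a point $s\in Q$ is crossed with probability at most $2s$, since for $s<\frac12$ crossing requires $v\le s$. Crossing $ds$ takes time $\ell'(s)\,ds\le ds/s$. The moving part therefore has occupation density at most $2$. So does the waiting part. The second stage has occupation measure $\lesssim\mu_{B'}\otimes dv$ by induction. ∎

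We now turn to exactness. In equal dimensions $n\ge2$, a density bounded above and below need not be the Jacobian of a bi-Lipschitz map [23], [24]. Extra source variables avoid this obstruction. The nested boxes below adapt Kaufman's map of a cube onto a square [25].

**Lemma 5 (Exact Densities on a Cube).** *Let $h$ be a probability density on $\bar Q^n$, $n\ge1$, with $\kappa^{-1}\le h\le\kappa$. There is a $C(n,\kappa)$-Lipschitz map $G:\bar Q^{n+1}\times\bar Q^n\to\bar Q^n$ such that $[G]=h\,dz$ and $G(y,z)=z$ for $y\in\partial Q^{n+1}$.*

*Proof.* Constants in this proof depend on $n$ and $\kappa$.

*Stage 1: Target boxes.* Bisect $\bar Q^n$ repeatedly, cycling through the coordinates. A binary word $\omega$ of length $j$ labels a box $P_\omega$ of volume $2^{-j}$ and diameter $\lesssim2^{-j/n}$. Let $A_\omega:\bar Q^n\to P_\omega$ be the coordinatewise increasing affine bijection.

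If $\omega$ has parent $\omega^-$, put $A_{\omega,t}=(1-t)A_{\omega^-}+tA_\omega$. For $t\in[0,1]$, this maps into $P_{\omega^-}$ with Jacobian at least $2^{-j}$.

Let $\alpha=\frac1n-\frac1{n+1}$, $c_\emptyset=0$, and $c_\omega=\eta2^{-j(1+\alpha)}$ for $j\ge1$. The measure
$$\sum_{\omega\ne\emptyset}c_\omega\int_0^1[A_{\omega,t}]\,dt$$
has a density $g\le2\eta\sum_{j\ge1}2^{-j\alpha}$. Choose $\eta$ so that this bound equals $1/(2\kappa)$. Define
$$V_\omega=\int_{P_\omega}(h-g)+\sum_{\omega'\succeq\omega}c_{\omega'},$$
where the sum runs over $\omega$ and its descendants. Then $V_\emptyset=1$, $V_\omega=c_\omega+V_{\omega0}+V_{\omega1}$, and $V_\omega\asymp2^{-j}$.

*Stage 2: Source boxes.* We build boxes $R_\omega$ of volume $V_\omega$, starting from $R_\emptyset=\bar Q^{n+1}$. Shrink $R_\omega$ about its centre until it has lost a collar of volume $c_\omega$. Cut the smaller box across its longest side into $R_{\omega0}$ and $R_{\omega1}$. Each part receives a fraction bounded below, so the ratio of shortest to longest side stays bounded below. All sides of $R_\omega$ are therefore $\gtrsim2^{-j/(n+1)}$.

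Let $\|y\|_\omega$ be the least factor by which $R_\omega$ must be scaled about its centre to contain $y$. For $\omega\ne\emptyset$, put

$$
t_\omega(y)=\min\Big\{1,\ \frac{V_\omega}{c_\omega}\big(1-\|y\|_\omega^{n+1}\big)_+\Big\}. \tag{6}
$$

This function is $0$ outside $R_\omega$ and $1$ on the smaller box. On the collar it is uniformly distributed in $[0,1]$. Its Lipschitz constant is $\lesssim2^{j\alpha}2^{j/(n+1)}=2^{j/n}$.

*Stage 3: The map.* Define
$$G(y,z)=z+\sum_{\omega\ne\emptyset}t_\omega(y)\,(A_\omega z-A_{\omega^-}z).$$
For each $y$, the words with $t_\omega(y)>0$ form a chain, so the series converges uniformly and telescopes. On the collar of $R_\omega$ it equals $A_{\omega,t_\omega(y)}z$. Along an infinite chain it equals the common point of the boxes $P_\omega$. On $\partial Q^{n+1}$ it equals $z$. In every case $G$ is 1-Lipschitz in $z$.

The collars have disjoint interiors. At almost every $y$, each partial sum therefore has at most one term with nonzero $y$-gradient, and this gradient is $\lesssim2^{j/n}2^{-j/n}$. Hence $G$ is $C$-Lipschitz in $y$.

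The collars contribute $g\,dz$ to $[G]$. The part of $R_\omega$ outside all collars has volume $\int_{P_\omega}(h-g)$, and almost all of it is mapped into $P_\omega$. Testing against continuous functions and letting $j\to\infty$ shows that the complement of the collars contributes $(h-g)\,dz$. ∎

**Lemma 6 (Reweighting the Source).** *Let $h\nu^D$ be a probability measure with $h\in C^1$ and $|\log h|+\|\nabla\log h\|\le\kappa$. Then $h\nu^D$ is a $C(D,\kappa)$-Lipschitz image of $\nu^D$.*

*Proof.* Let $h_i(y_1,\dots,y_i)$ be the $\nu$-average of $h$ over the later variables. The Knothe map [26] from $h\nu^D$ to $\nu^D$ is the triangular $C^1$ bijection
$$S_i(y)=\log\int_{-\infty}^{y_i}h_i\,d\nu-\log\int_{y_i}^\infty h_i\,d\nu,$$
with integration in the $i$-th variable. For $j<i$ we have $|\partial_jS_i|\le2\kappa$. Since $F_\nu'=F_\nu(1-F_\nu)$, we also have $e^{-2\kappa}\le\partial_iS_i\le e^{2\kappa}$. Thus $S^{-1}$ has bounded differential. ∎

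**Theorem 1 (Measure-Preserving Parametrization).** *Let $w\ge0$ be a tame family of integrable functions on $\mathbb R^n$, $n\ge1$, and let $\psi:\mathbb R^n\to[-1,1]^k$ be a tame family of maps. There is an integer $N$ with the following property.*

*For every value of the parameter and every $L\in(0,1]$, the set $\{w>0\}$ splits, up to a null set, into at most $NL^{-k}$ tame sets $B$ of positive mass. For each of them there is an $L$-Lipschitz map $T_B:\mathbb R^{3n+1}\to\mathbb R^k$ with*
$$(T_B)_\#\,\nu^{3n+1}=\psi_\#\,\mu_B .$$
*In particular, if $w$ is supported in $[-1,1]^n$, its normalization is a mixture of boundedly many 1-Lipschitz images of $\nu^{3n+1}$, carried by disjoint tame sets.*

*Proof.* We first obtain boundedly many sets and a bounded Lipschitz constant.

*Stage 1: Homotopies to a core.* Apply Lemma 4 and fix one of its sets $B$. By Property 2 of that lemma,
$$\tilde\psi(x;u,\tau)=\psi(\Gamma(x,u,n\tau)),\qquad (u,\tau)\in Q^{n+1},$$
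extended by $0$ for $x\notin B$, is an observable. Apply Lemma 3 to $(w\mathbf 1_B,\tilde\psi)$, and divide the weights by $\int_Bw$.

The maps $H_i(z,u,\tau)=\tilde\psi(\Phi_i(z);u,\tau)$ are $C$-Lipschitz, so they extend to the closed cube. With $f_i=\psi\circ\Phi_i$ and $f_*=\psi\circ\Phi_*$, extended in the same way,
$$H_i(z,u,0)=f_i(z),\qquad H_i(z,u,1)=f_*(u).$$
Put $\pi=\psi_\#\mu_B$. Lemmas 3 and 4 give

$$
\sum_im_i[f_i]\asymp\pi,\qquad\sum_im_i[H_i]\lesssim\pi,\qquad[f_*]\lesssim\pi. \tag{7}
$$

*Stage 2: An exact decomposition.* By (7), there is a constant $\delta>0$ such that
$$\pi'=\pi-\delta[f_*]-\delta\sum_im_i[H_i]\ \ge\ \pi/2 .$$
Then $\pi'=\chi\sum_im_i[f_i]$ for a Borel function $\chi\asymp1$. Write $m_i\,\chi\circ f_i=m_i'h_i$, with $h_i$ a probability density on $\bar Q^n$. We obtain $m_i'\asymp m_i$, $h_i\asymp1$, and

$$
\pi=\delta[f_*]+\sum_i\delta m_i[H_i]+\sum_im_i'\,(f_i)_\#(h_i\,dz). \tag{8}
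$$

The numbers $M_i=\delta m_i+m_i'$ sum to $1-\delta$.

*Stage 3: Placing the charts in the source.* Renumber the charts $1,2,\dots$ in order of decreasing weight, and put $s_i=\max\{0,\log(1/m_i)\}$. Property 3 of Lemma 3 gives $m_i\asymp e^{-s_i}$ and $i\le C(1+s_i)^n$.

For $C'\ge4$, the number of points $y\in(2\mathbb N)^{n+1}$ with $s\le\|y\|_1\le s+C'$ is at least $c_nC'(1+s)^n$. Take $C'$ to be a large constant. We can then successively choose distinct such points $y_i$, with $s=s_i$. The unit cubes $E_i=y_i+\bar Q^{n+1}$ are at mutual distance at least $1$. On $E_i$, the density $\varrho$ of $\nu^{n+1}$ satisfies $\varrho\asymp M_i$.

Let the $\zeta_i$ be translates of one smooth cutoff, equal to $1$ on $E_i$ and supported within distance $\eta<\frac14$ of $E_i$. Choose the constant $\eta$ so that $\sum_iM_i\zeta_i$ has integral at most $\delta/2$ outside the cubes. Define
$$\tilde\varrho=\sum_iM_i\zeta_i+b\Big(1-\sum_i\zeta_i\Big)\varrho,$$
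with $b$ chosen so that the total mass is $1$. Then $b\ge\delta/2$. Also $b\lesssim1$, because the cutoffs vanish on $\{y_1\le-1\}$.

Thus $\log(\tilde\varrho/\varrho)$ and its gradient are bounded. By Lemma 6, $\tilde\varrho\,dy$ is a $C$-Lipschitz image of $\nu^{n+1}$. It is uniform of mass $M_i$ on $E_i$, and it has mass $\delta$ outside the cubes.

*Stage 4: The generator.* Split $E_i$ into a concentric inner cube of $\tilde\varrho$-mass $m_i'$ and a collar of mass $\delta m_i$. Both have volume $\gtrsim1$. Let $t_i(y)$ be the collar coordinate defined as in (6), and let $\hat y$ be the rescaling of the inner cube to $\bar Q^{n+1}$. Let $G_i$ be the map that Lemma 5 gives for $h_i$. For $y\in\mathbb R^{n+1}$ and $z,u\in\bar Q^n$, define

$$
\tilde T(y,z,u)=\begin{cases}f_*(u),&y\notin\bigcup_iE_i,\\ H_i(z,u,1-t_i(y)),&y\text{ in the collar of }E_i,\\ f_i(G_i(\hat y,z)),&y\text{ in the inner cube of }E_i.\end{cases}
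$$

The formulas agree on the interfaces, where they equal $f_*(u)$ and $f_i(z)$ respectively. Each is $C$-Lipschitz, the pieces form a locally finite polyhedral partition, and the domain is convex. Hence $\tilde T$ is $C$-Lipschitz.

Under $\tilde\varrho\,dy\,dz\,du$, the three cases contribute exactly the three terms of (8). Precompose with the map of Lemma 6 in $y$, and with $F_\nu$ in each coordinate of $z$ and $u$. This gives a $C$-Lipschitz map sending $\nu^{3n+1}$ to $\pi$.

*Stage 5: Prescribing the Lipschitz constant.* Add as a parameter a half-open cube $K\subset\mathbb R^k$ with centre $c$ and half-side $\rho$. Apply Stages 1–4 to
$$w\mathbf 1_{\{\psi\in K\}}\qquad\text{and}\qquad\mathbf 1_{\{\psi\in K\}}(\psi-c)/\rho .$$
After scaling back, $\{\psi\in K\}$ splits into boundedly many sets with $C_1\rho$-Lipschitz generators, where $C_1\ge1$ does not depend on $K$. Finally, cover $[-1,1]^k$ by $\lesssim L^{-k}$ disjoint cubes with $\rho=L/C_1$. ∎

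We now specialize to (1). Let $\gamma=\mathcal N(0,(\beta\lambda)^{-1}I_d)$ and $\bar{\mathcal L}=\mathbb E_\gamma\mathcal L$. Per-example losses grow at most polynomially in $\theta$. So for $\beta\lambda\ge1$, the number $\bar{\mathcal L}$ is bounded in terms of the architecture alone.

**Theorem 2 (Lipschitz Generators for Transformers).** *For every Transformer architecture there is an integer $N$ such that the following hold for all $\mathcal D$ and all $\lambda,\beta,R>0$.*

1. *Up to a null set, the ball $\{\|\theta\|\le R\}$ splits into at most $N$ tame sets $B_j$. Each $\mu_j=\mu(\cdot\mid B_j)$ is an $R$-Lipschitz image of $\nu^{3d+1}$.*
2. *The ball has $\mu$-mass at least $1-\varepsilon$ whenever*
$$R^2\ge\frac4\lambda\Big(\bar{\mathcal L}+\frac{d+\log(1/\varepsilon)}\beta\Big).$$
3. *Under the untruncated measure $\mu$, the law of the prediction table $(p_\theta(y\mid x))_{x,y}$ is a mixture of at most $N$ 1-Lipschitz images of $\nu^{3d+1}$.*

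*Proof.* For Part 1, apply Theorem 1 with $L=1$ to $w=e^{-\beta\mathcal F}$ and $\psi=\theta/R$, both set to $0$ outside the ball. For Part 3, apply it to $w=e^{-\beta\mathcal F}$ and the prediction table.

For Part 2, Jensen's inequality gives $\mathbb E_\gamma e^{-\beta\mathcal L}\ge e^{-\beta\bar{\mathcal L}}$. Since $\mathcal L\ge0$,
$$\mu(\|\theta\|>R)\le e^{\beta\bar{\mathcal L}}\gamma(\|\theta\|>R)\le2^{d/2}e^{\beta\bar{\mathcal L}-\beta\lambda R^2/4}\le\varepsilon .\qquad∎$$

We call the sets $B_j$ *basins*.

### A. Necessity of Mixtures and of a Non-Gaussian Source

One map cannot suffice. The law $\nu^D$ has Poincaré constant $4$ [27], so an $L$-Lipschitz image of it has Poincaré constant at most $4L^2$. For $\mathcal F=(\theta^2-1)^2$, an odd test function that is locally constant outside $[-\frac12,\frac12]$ forces $L\ge e^{c\beta}$ for large $\beta$.

The source cannot be Gaussian either. Consider the two-layer linear network with $\theta=(x,y)\in\mathbb R\times\mathbb R^2$, loss $\frac12x^2\|y\|^2$, and $\lambda=1/\beta$. Integrating out $y$ shows that the law $\pi_\beta$ of $x$, conditioned on $|x|\le1$, is proportional to
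$$\eta_\beta(dx)=\frac{e^{-x^2/2}}{\beta^{-1}+x^2}\,\mathbf 1_{\{|x|\le1\}}\,dx .$$

**Proposition 1 (No Uniform Log-Sobolev Mixture).** *There are no $N,C$ such that every $\pi_\beta$ is a mixture of $N$ measures with log-Sobolev constant at most $C$. Hence Theorem 1 fails for Gaussian sources of any dimension.*

*Proof.* Suppose $\eta_\beta=\sum_{j\le N}\eta_{\beta,j}$ is such a decomposition. Along a sequence $\beta\to\infty$, each summand converges vaguely on $\mathbb R\setminus\{0\}$. The sum of the limits has infinite mass, so one limit $\eta_{\infty,j}$ does. The total mass $M_\beta$ of the corresponding $\eta=\eta_{\beta,j}$ then tends to infinity.

Choose $f\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int f^2d\eta_{\infty,j}>0$. The log-Sobolev inequality for $\eta/M_\beta$ reads
$$\int f^2\log f^2\,d\eta+\Big(\int f^2d\eta\Big)\log\frac{M_\beta}{\int f^2d\eta}\le2C\int|f'|^2d\eta .$$
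The left side diverges while the right side stays bounded. ∎

## IV. Geometric Interpretation of the Generators

### A. Where the Tails Go

A cold Gibbs measure has regions of macroscopic size and exponentially small mass. The logistic law has such regions too: a unit cube at $\ell^1$-distance $s$ from the origin has mass about $e^{-s}$.

Lemma 3 shows that a tame measure needs only $O(s^n)$ charts down to relative mass $e^{-s}$, so the source has room for all of them. Lemma 4 shows that every chart can be joined to the core without overloading any region along the way. Weight decay enters only through the radius $R$ in Theorem 2.

### B. Transport Is Stronger than Isoperimetry

Consider normalized length measure on $q$ unit segments issuing from one point. Its Cheeger and Poincaré inequalities hold uniformly in $q$.

Suppose it is a mixture of $N$ $L$-Lipschitz images of $\nu^D$, and fix a source ball of mass $\frac34$. Points sent to the outer halves of different segments are at least $1/L$ apart. Each map therefore reaches at most $C_D(1+L)^D$ outer halves from that ball. At least $q/2$ outer halves must be reached in this way, so $q\le2NC_D(1+L)^D$.

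Thus uniform isoperimetric inequalities do not imply the conclusion of Theorem 1.

## V. Sampling and Optimization Consequences

Assume in this section that $\mathcal F$ is locally Lipschitz, and consider
$$d\Theta_t=-\nabla\mathcal F(\Theta_t)\,dt+\sqrt{2/\beta}\,dB_t,$$
understood through the Dirichlet form $\beta^{-1}\int\|\nabla f\|^2d\mu$. Fix $R$, and let $B_j$ and $\mu_j$ be as in Theorem 2.

### A. Inherited Functional Inequalities

**Corollary 1.** *For all data and all temperatures:*

1. *Each $\mu_j$ has Poincaré constant at most $4R^2$.*
2. *The dynamics reflected in the ball has at most $N$ eigenvalues below $1/(4\beta R^2)$.*
3. *For $\varepsilon\in(0,1)$, put $S=\sqrt{2\log((6d+2)/\varepsilon)}$. Each $\mu_j$ is within total variation $\varepsilon$ of a $2(1+S)R$-Lipschitz image of a standard Gaussian. That image has log-Sobolev constant at most $4(1+S)^2R^2$.*

*Proof.* Part 1 is the Poincaré inequality of $\nu^{3d+1}$, transported by the generator. Part 2 follows from the min–max principle, applied to functions with mean zero on every basin.

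For Part 3, the increasing map from $\mathcal N(0,1)$ to $\nu$ has derivative at most $2(1+|t|)$ at $t$. Clip every Gaussian coordinate to $[-S,S]$ before applying it. Clipping changes the sample with probability at most $2(3d+1)e^{-S^2/2}=\varepsilon$. ∎

With the radius in Theorem 2, the Poincaré constant is of order $\lambda^{-1}(\bar{\mathcal L}+d/\beta)$ for fixed $\varepsilon$. This is a bound of the kind sought in [1], valid on each basin.

### B. Finite-Time Local Equilibration

Conditional mixing results [16], [28] turn small Fisher information into local convergence, provided that a partition with local functional inequalities is given. Theorem 2 supplies such a partition.

**Theorem 3 (Local Equilibrium in Polynomial Time).** *Let $\rho_t$ be the law of $\Theta_t$ on $\mathbb R^d$, started from $\rho_0=\gamma$. Put*
$$e(t)=\sum_j\rho_t(B_j)\,\|\rho_t(\cdot\mid B_j)-\mu_j\|_{\rm TV}.$$
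*Then*
$$\int_0^\infty e(t)^2dt\le4\beta^2R^2\bar{\mathcal L},\qquad\sup_t\rho_t(\|\theta\|>R)\le\frac{4\bar{\mathcal L}+2d/\beta}{\lambda R^2}.$$

*Proof.* Let $h=d\rho_t/d\mu$ and $I(t)=4\int\|\nabla\sqrt h\|^2d\mu$. Let $c_j$ be the $\mu_j$-mean of $\sqrt h$. Corollary 1 gives $\sum_j\int_{B_j}(\sqrt h-c_j)^2d\mu\le R^2I(t)$. By Cauchy–Schwarz,
$$e(t)\le\sum_j\int_{B_j}|h-c_j^2|\,d\mu\le2R\sqrt{I(t)}.$$
Entropy dissipation gives $\int_0^\infty I\,dt\le\beta\,\mathrm{KL}(\gamma\|\mu)\le\beta^2\bar{\mathcal L}$, which proves the first bound.

The quantity $\mathrm{KL}(\rho_t\|\gamma)+\beta\,\mathbb E_{\rho_t}\mathcal L$ differs from $\mathrm{KL}(\rho_t\|\mu)$ by a constant, so it is nonincreasing. Hence $\mathrm{KL}(\rho_t\|\gamma)\le\beta\bar{\mathcal L}$. The Donsker–Varadhan inequality yields
$$\tfrac{\beta\lambda}4\,\mathbb E_{\rho_t}\|\theta\|^2\le\beta\bar{\mathcal L}+\tfrac d2\log2,$$
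and Markov's inequality gives the second bound. ∎

In particular, the total time during which $e(t)>\varepsilon$ is at most $4\beta^2R^2\bar{\mathcal L}/\varepsilon^2$. Only the $N$ basin weights may take exponentially long to settle.

## VI. Discussion

### A. Limitations

The integer $N$ is not explicit. For general tame families it is at least exponential in the dimension, as products of double wells show. The generators need not be injective or tame, and the proof gives no efficient way to compute them. Independence of the sample size uses the finite vocabulary and bounded context. For real-valued inputs, the same proof gives an $N$ that also depends on the number of examples.

### B. Open Challenges

Can the source dimension $3n+1$ be reduced to $n$, with injective generators? Does Lemma 1 hold in every o-minimal structure? It is the only step in the proof of Theorem 1 that uses more than o-minimality. It would also be valuable to bound $N$ polynomially in the degree when the potential is a polynomial.

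## VII. Conclusions

Up to boundedly many cuts, tameness can replace convexity as a source of Lipschitz transport maps. Every tame measure of bounded support is generated exactly by boundedly many contractions of one log-concave law. For Transformers, the number of pieces is fixed by the architecture, and weight decay fixes their scale. Lowering the temperature can slow the exchange of mass between the pieces, but it cannot force more than $N$ of them or steeper generators.

## Appendix: Auxiliary Proofs

Lemma 1 is a uniform version of asymptotic integration in Hardy fields of finite rank [21]. The finiteness it needs comes from the following lemma, which is in the spirit of Wilkie's valuation inequality [29].

### A. A Bound on the Number of Scales

For $K\ge2$, define the closed set
$$\mathcal K^p_K=\{y\in\mathbb R^p:\ y_1\ge K,\ \ y_{i+1}\ge y_i^K\text{ for }1\le i<p\}.$$

**Lemma 7 (No Long Chains of Scales).** *For every tame family $w$ of functions on $\mathbb R$ there is an integer $p\ge1$ with the following property. For every semialgebraic map $P:\mathbb R^{s+1}\to\mathbb R^{p+1}$ there is $K\ge2$ such that, for every parameter and all but finitely many $t$,*
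$$P\big(w(t),w'(t),\dots,w^{(s)}(t)\big)\notin\mathcal K_K^{p+1}.$$

*Proof.* Write $a$ for the parameter. By (T1), $w(a,t)$ is given piecewise by finitely many terms. Let $h=(h_1,\dots,h_p)$ list the variables and all subterms.

Let $\mathcal A$ be the class of tame functions $g(a,t)$ for which there are finitely many $\mathcal R$-definable functions $P_i$ with $g\in\{P_i(h)\}_i$, for every $a$ and all but finitely many $t$. This class contains $w$ and is closed under $\mathcal R$-definable operations.

Let $U$ be $\mathcal R$-definable, and decompose its domain into $C^1$ cells on which it is $C^1$. Let $\dot U(y,v)$ be its derivative along the cell of $y$ when $v$ is tangent to that cell, and $0$ otherwise. Then $\dot U$ is $\mathcal R$-definable. For every tame curve $g$, we have $(U\circ g)'=\dot U(g,g')$ off a finite set.

This rule and the formulas for the derivatives of $\exp$ and $\log$ show, by induction on subterms, that $\partial_th_i\in\mathcal A$. The same rule then shows that $\mathcal A$ is closed under $\partial_t$. The points in the statement therefore lie, with finitely many exceptions for each $a$, in a fixed finite union $Z\subset\mathbb R^{p+1}$ of $\mathcal R$-definable images of $\mathbb R^p$. The set $Z$ has empty interior.

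It remains to show that every $\mathcal R$-definable cell decomposition of $\mathbb R^q$ has an open cell containing some $\mathcal K_K^q$. This is clear for $q=1$. For $q>1$, take an open base cell containing $\mathcal K_K^{q-1}$. The top cell over it is either the whole cylinder, or $\{y_q>\xi(y')\}$ with $\xi$ continuous. In the second case, the function
$$r\mapsto\max\{\xi(y'):\ y'\in\mathcal K_K^{q-1},\ y_{q-1}\le r\}$$
is finite for large $r$, by compactness. It is $\mathcal R$-definable, hence polynomially bounded. So the top cell contains $\mathcal K_{K'}^q$ for large $K'$. Apply this to a decomposition compatible with $Z$. ∎

### B. Proof of Lemma 1

Work on $\{w>0\}$, and let $D=w^{-1}\partial_t$ be differentiation with respect to mass. Define
$$\phi_0=t,\qquad q_j=|D\phi_j|,\qquad\phi_{j+1}=\log q_j,\qquad b_j=q_j/q_{j+1},$$
giving undefined expressions the value $0$. Off a finite set, each $b_j$ is a fixed semialgebraic function of $w$ and its derivatives. Lemma 7 provides $p$ and $K\ge2$ such that, off a finite set,

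$$
(b_{p+1},b_p,\dots,b_1)\notin\mathcal K_K^{p+1}. \tag{9}
$$

By (T2), we can cut tamely into boundedly many intervals on which (9) holds and:

- each of $q_0,\dots,q_{p+3}$ is $C^1$, and is either positive or identically zero;
- each of $b_1,\dots,b_{p+2}$ stays in one of $[0,\frac14]$, $(\frac14,K)$ and $[K,\infty)$;
- each inequality $b_j<b_{j+1}^K$, for $1\le j\le p$, has constant truth value.

On each interval it suffices to find a tame $\phi$ for which $|D\phi|$ is positive and varies by a bounded factor. We then divide $\phi$ by the value of $D\phi$ at a tamely chosen point.

Note that $q_0=1/w>0$. If some $q_{j+1}$ vanishes and $j$ is least, then $q_j$ is a positive constant, and $\phi_j$ works. So assume that all the $q_j$ are positive. Then $|D(1/q_j)|=1/b_j$. There are three cases, with $1\le j\le p+2$ throughout.

*Case 1: some $b_j$ lies in $(\frac14,K)$.* Take $\phi=1/q_j$.

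*Case 2: some $b_j\le\frac14$.* The positive function $1/q_j$ is monotone, with $|D(1/q_j)|\ge4$. Let $v$ be the mass between the current point and the endpoint towards which $1/q_j$ decreases. Then $v$ is finite and $q_j\le1/(4v)$.

Since $|D\log q_{j-1}|=q_j$, we get $q_{j-1}(v')\le q_{j-1}(v)(v/v')^{1/4}$ for $v'<v$. Therefore
$$U(v):=\int_0^vq_{j-1}\le\tfrac43\,v\,q_{j-1}(v).$$
The function $U$ is tame, because it is the distance from $\phi_{j-1}$ to its limit at that endpoint. For $\phi=U/q_{j-1}$ we find
$$\Big|\frac{d\phi}{dv}-1\Big|=\frac{U\,q_j}{q_{j-1}}\le\frac13 .$$

*Case 3: all $b_j\ge K$.* By (9), there is $j\le p$ with $b_j<b_{j+1}^K$. Since $b_{j+1},b_{j+2}\ge2$,
$$|D\log b_j|\ge q_{j+1}-q_{j+2}\ge\tfrac12q_{j+1},\qquad|Db_{j+1}|\le b_{j+1}(q_{j+2}+q_{j+3})\le2q_{j+1}.$$

Fix a compact subinterval, and let $M$ be the maximum of $b_{j+1}$ on it. There $\log b_j$ is monotone with values in $[0,K\log M]$. The first inequality thus gives $\int q_{j+1}\,w\,dt\le2K\log M$. The second then gives $b_{j+1}\ge\max\{2,M-4K\log M\}$. Consequently,
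$$\int|D\log q_{j+1}|\,w\,dt=\int\frac{q_{j+1}}{b_{j+1}}\,w\,dt\le\frac{2K\log M}{\max\{2,\,M-4K\log M\}}\le C(K).$$
This bound does not depend on the subinterval. Hence $q_{j+1}=|D\phi_{j+1}|$ varies by a bounded factor, and $\phi=\phi_{j+1}$ works. ∎
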